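\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathbf 1}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[Toeholds and free riders]{Toeholds and free riders:\\ The guaranteed profit of a tender offer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An investor with toehold $t$ makes one unconditional offer to finitely many fully informed shareholders whose holdings are divisible and possibly unequal. The control quota is at least one half and is not exceeded by the toehold plus any single holding. We estimate the profit $V$ that the investor can secure whichever mixed equilibrium the shareholders play. For every such firm, $V$ is within absolute constant factors of $t+1/\nu$, where $\nu$ is an explicit effective number of shareholders. If the number of holdings above an explicit level tends to infinity, and holdings do not cluster just below that level, then $V=t+be^{-1-t/b}+o(b)$, where $b$ is essentially the average large holding. Thus $N$ equal shareholders can hold an investor without a toehold to about $1/(eN)$ of the value he can create, and to no less. The proofs combine equilibrium conditions with variance and entropy inequalities for independent random variables.
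\end{abstract}
\maketitle

\section{Introduction}

An investor who can raise the value of a firm needs its shareholders to sell him control, while each of them would like to keep her shares and enjoy the improvement. This is the free-rider problem of Grossman and Hart \cite{GH}. A toehold, that is, a stake owned before the tender offer, is one remedy. Two questions run through the literature: how much can the investor earn from a firm with a given ownership structure, and what does a toehold add? See Shleifer, Vishny \cite{SV}, Bagnoli, Lipman \cite{BL}, Holmstr\"om, Nalebuff \cite{HN}, Cornelli, Li \cite{CL}, Betton, Eckbo, Thorburn \cite{BET}, Ekmekci, Kos \cite{EK}.

With finitely many shareholders the answers depend on which equilibrium is selected. Normalize the total improvement to $1$. For $N$ holders of one share each, the pure equilibria of \cite{BL} give the investor about one half, whereas the symmetric mixed equilibrium gives about $(2\pi N)^{-1/2}$. Banakh, Banakh, Vovk and Trisch \cite{BBVT} analyse the latter equilibrium. They find that a one-share toehold, bought at the no-toehold tender price, raises the probability of takeover and leaves the profit unchanged. Holmstr\"om and Nalebuff \cite{HN}, whose model is the closest to ours, allow large and unequal holdings. They concentrate on focal equilibria, in which large shareholders tender down to a common level, and conclude that divisible holdings let the investor capture a significant part of the surplus.

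We make no selection. We study the \emph{guaranteed profit} $V$, the most that the investor can secure against all mixed equilibria. It is also the infimum of his subgame perfect payoffs. To our knowledge, its order of magnitude for a general ownership structure has not been determined before. Throughout, the quota is at least one half and the toehold plus the largest holding does not exceed it.

Section 2 describes the game and constructs unfavourable equilibria (Theorem~\ref{t:upper}). The construction combines the common level of \cite{HN} with the volunteer's dilemma of Diekmann \cite{D} (see also Palfrey, Rosenthal \cite{PR}). The main work, in Section 3, is to show that no equilibrium is much worse. Theorem~\ref{t:prob} gives the best possible lower bound for the probability of takeover in terms of the price and $N$. Theorem~\ref{t:order} determines $V$ up to absolute constants for every firm. Theorem~\ref{t:sharp} gives the exact asymptotics of $V$ and of the optimal price, for firms with many large shareholders under a non-clustering condition. For those firms Corollary~\ref{c:toe} repeats the comparison of \cite{BBVT} in terms of guaranteed profit, and the toehold turns out to be strictly profitable. Section 4 draws conclusions.

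\section{Models}

The equity of the firm has size $1$. The investor owns $t\ge0$, and $N$ risk-neutral shareholders own $w_1\ge\dots\ge w_N>0$, where $\sum w_i=1-t$. A unit of equity is worth $1$ if the investor ends up with at least the quota $q$, and $0$ otherwise. All this is common knowledge. We always assume
\begin{equation}\label{e:ass}
\tfrac12\le q<1,\qquad t+w_1\le q .
\end{equation}

The investor offers to buy any amount at a price $p\in(0,1)$. The shareholders then independently choose the amounts $R_i\in[0,w_i]$ to \emph{retain}. These may be arbitrary random variables. Put
$$C=1-q,\qquad R=\sum R_i,\qquad Z=R-C,\qquad x=1-p .$$
The takeover fails exactly when $Z>0$. We write
$$F=\PP(Z>0),\qquad P=1-F,\qquad \Delta=P-p=x-F .$$
By retaining $r$, shareholder $i$ obtains $pw_i+rg_i(r)$, where
$$g_i(r)=\PP(R-R_i+r\le C)-p .$$
The function $g_i$ is non-increasing and $\E g_i(R_i)=\Delta$. The strategies form an \emph{equilibrium} if each $R_i$ almost surely maximizes $rg_i(r)$ on $[0,w_i]$.

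The investor's expected profit is $\Pi=tp+D$, where $D=\E[(1-R)(\I_{Z\le0}-p)]$. Since $1-R=q-Z$, we have two expressions for $D$:
\begin{equation}\label{e:D}
D=q\Delta+p\,\E Z_++x\,\E Z_-=\Delta-\sum_i\E[R_ig_i(R_i)] .
\end{equation}
In particular, $q\Delta\le D\le\Delta$ in every equilibrium. Let $\underline\Pi(p)$ be the infimum of $\Pi$ over the equilibria at price $p$. The guaranteed profit is
$$V=\sup_{0<p<1}\underline\Pi(p).$$

The ownership structure enters our results through four numbers. By \eqref{e:ass} there is a unique \emph{level} $a\in(0,w_2]$ such that
$$\sum_{j=2}^N\min\{w_j,a\}=C .$$
Call a shareholder \emph{large} if $w_j\ge a$, and let $n\ge2$ be the number of large shareholders. Then $(n-1)a+\sum_{j>n}w_j=C$. Define
$$b=\frac{t+w_1+\dots+w_n}{n-1}=a+\frac q{n-1},\qquad
\nu=\max\Big\{k\le N:\ w_k\ge\Big(1-\frac1k\Big)a\Big\}.$$
We call $\nu$ the \emph{effective number of shareholders}. Note that $\nu\ge n$ and $\frac1{2(n-1)}\le b\le\frac1{n-1}$. Also $a\le b/2$, because $(n-1)a\le C\le q$. Finally, put $h(u)=u\ln(1/u)$, with $h(0)=0$.

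We now describe two kinds of equilibria.
\smallskip

$\mathbf 0$. \emph{Pure equilibria} \cite{BL}. Any non-random retentions with sum $C$ form an equilibrium, since retaining more defeats the bid. The investor earns $tp+q(1-p)$, which is close to $q$ for small $p$.
\smallskip

$\mathbf 1$. \emph{Volunteer equilibria}. Choose $d>0$ and $r_j\in[0,w_j]$ with $\sum r_j=C+d$. Choose a set $A$ of $k\ge2$ shareholders with $r_j\ge d$, one of whom, $j_0$, has $r_{j_0}=d$. Define $F$ by the first formula below, and suppose that the second holds:
\begin{equation}\label{e:vol}
F^{k-1}=\prod_{j\in A}\frac{xd}{r_j},\qquad\qquad Fr_j\le xd\quad\text{for all }j\le N .
\end{equation}
Let each $j\in A$ retain $r_j$ with probability $\rho_j=Fr_j/(xd)$, and otherwise \emph{volunteer} by retaining $r_j-d$. Each $j\notin A$ retains $r_j$. The bid fails exactly when nobody volunteers, which has probability $\prod_{j\in A}\rho_j=F$.

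To see that this is an equilibrium, let $f_j$ be the probability that nobody other than $j$ volunteers. It equals $xd/r_j$ for $j\in A$ and $F$ for $j\notin A$, so $f_j\le x$. We have $g_j(r)=x$ for $r\le r_j-d$, and $g_j(r)=x-f_j$ for $r_j-d<r\le r_j$. If $r>r_j$, the bid fails whenever nobody outside $\{j,j_0\}$ volunteers. This has probability at least $F/\rho_{j_0}=x$, so $g_j(r)\le0$. Finally, $r_j(x-f_j)\ge(r_j-d)x$, with equality for $j\in A$. Hence all the prescribed actions are optimal.

Two choices of the parameters give the following result.

\begin{theorem}\label{t:upper}
For every firm and every price $p$ there are
\begin{enumerate}
\item an equilibrium with $F=x^{n/(n-1)}$ and $\Pi\le tp+b\,h(x)$;
\item an equilibrium with $\Delta\le6/\nu$, and hence $\Pi\le tp+6/\nu$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Take $d=a$, $r_j=\min\{w_j,a\}$ and $A=\{1,\dots,n\}$. Then \eqref{e:vol} holds with $F=x^{n/(n-1)}$. The term $\E[R_jg_j(R_j)]$ is $0$ for $j\le n$ and $w_j\Delta$ for $j>n$. So \eqref{e:D} gives $D=b(n-1)x(1-x^{1/(n-1)})\le b\,h(x)$.

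2. Put $\ell=\ln(1/x)$. The first equilibrium has $\Delta\le x\ell/(n-1)$, which suffices if $\nu=n$ or $\ell<1/(\nu-1)$. Otherwise take $d=w_\nu<a$. The sum $\sum_{j=1}^N\min\{w_j,y\}$ is at most $C+d$ for $y=d$ and equals $C+a$ for $y=a$. Choose $y\in[d,a]$ at which it equals $C+d$, and put $r_j=\min\{w_j,y\}$. Then $r_\nu=d$, and $\ln(r_j/d)\le\ln\frac\nu{\nu-1}\le\frac1{\nu-1}$ for all $j$.

Let $m=\min\{\nu-1,\lfloor\ell(\nu-1)\rfloor\}\ge1$, and let $A$ consist of $\nu$ and $m$ smaller indices. The number $F$ in \eqref{e:vol} satisfies
$$\ln\frac xF=\frac\ell m+\frac1m\sum_{j\in A}\ln\frac{r_j}d,\qquad\text{so}\qquad
\frac1{\nu-1}\le\ln\frac xF\le\frac{\max\{\ell,2\}+1}{\nu-1}.$$
The lower bound gives $Fr_j\le xd$ for all $j$. The upper bound gives $\Delta\le x\ln(x/F)\le3/(\nu-1)\le6/\nu$.
\end{proof}

\begin{remark}
Every subgame perfect equilibrium of the whole game gives the investor at least $V$. The pure equilibria and Theorem~\ref{t:upper}(1) show that $V<q$, and we shall see that $V\ge t$. Each $v\in(V,q)$ is therefore a subgame perfect payoff: let the shareholders play a pure equilibrium at the price with $tp+q(1-p)=v$, and an equilibrium with $\Pi<v$ at every other price.
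\end{remark}

\subsection{\bf Three equal shareholders}
Let $t=0$, $w_i=1/3$ and $q=2/3$. Then $a=1/6$ and $n=\nu=3$.
\begin{itemize}
\item Pure equilibria give profits arbitrarily close to $2/3$.
\item The equilibrium used in \cite{BBVT} remains an equilibrium with divisible holdings. At its best price $4/9$ it gives $P=20/27$ and $\Pi=8/27$.
\item In the equilibrium of Theorem~\ref{t:upper}(1), each shareholder keeps half of her holding with probability $\sqrt{1-p}$ and otherwise sells everything. At its best price $5/9$ it gives $P=19/27$ and $\Pi=4/27$.
\end{itemize}
So divisibility creates a symmetric equilibrium which halves the profit found in \cite{BBVT}.

\section{Bounds and asymptotic formulas for the guaranteed profit}

The next three theorems cover all equilibria, with no restriction on symmetry or on supports.

\begin{theorem}\label{t:prob}
Every equilibrium at price $p$ satisfies
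$$P\ge1-(1-p)^{N/(N-1)} .$$
If $n=N$, in particular if the holdings are equal, this bound is attained at every price.
\end{theorem}

\begin{theorem}\label{t:order}
Every equilibrium at price $p$ satisfies
$$P-p\ge\Big(\frac{p(1-p)}{14}\Big)^4\,\frac1\nu .$$
Consequently there is an absolute constant $c>0$ such that, for every firm satisfying \eqref{e:ass},
$$\max\Big\{t,\frac c\nu\Big\}\le V\le t+\frac6\nu .$$
In particular, $V\to0$ along a sequence of firms if and only if $t\to0$ and $\nu\to\infty$.
\end{theorem}

\begin{theorem}\label{t:sharp}
Consider a sequence of firms satisfying \eqref{e:ass} such that $n\to\infty$ and
\begin{equation}\label{e:H}
\#\{j:\ (1-K/n)a<w_j<a\}=o(n)\quad\text{for every fixed }K>0 .
\end{equation}
Then, uniformly in $p\in(0,1)$,
$$\underline\Pi(p)=tp+b\,(1-p)\ln\frac1{1-p}+o(b),$$
and hence
$$V=t+b\,e^{-1-t/b}+o(b).$$
If $t/b$ is bounded, the prices that guarantee $V-o(b)$ are exactly those with $p=1-e^{-1-t/b}+o(1)$. The infimum of $P$ over the equilibria at such a price is $p+o(1)$.
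\end{theorem}

To compare the toehold and no-toehold strategies, start with $t=0$. As in \cite{BBVT}, suppose that a toehold can be bought at the no-toehold tender price, here $1-1/e$. Let it come from the parts of the large holdings that exceed $a$, which total $q-a$. Such a purchase preserves \eqref{e:ass}, \eqref{e:H} and the numbers $a,n,b$. Subtracting its cost from the value in Theorem~\ref{t:sharp}, we obtain:

\begin{corollary}\label{c:toe}
Under the assumptions of Theorem~\ref{t:sharp}, let the investor buy the toehold $\theta b$ in this way, where $\theta\ge0$ is fixed. His guaranteed profit, net of the purchase, is
$$\frac be\big(\theta+e^{-\theta}\big)+o(b),$$
and his guaranteed probability of takeover tends to $1-e^{-1-\theta}$.
\end{corollary}

\begin{remark}\label{r:ex}
Here are some examples with $t=0$ and $q$ fixed.
\begin{enumerate}
\item For $N$ equal holdings, $n=N$ and $V\sim1/(eN)$.
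\item Let $q=1/2$. If one shareholder owns $40\%$ and the others own equal amounts, then again $V\sim1/(eN)$. If instead ten shareholders own $6\%$ each and nobody else owns more than $1\%$, then $\nu=10$. In this case $V\ge c/10$, however numerous the others are.
\item Under Zipf's law, $w_j=1/(jH_N)$, where $H_N$ is the harmonic number. Then $n$ is the largest $k$ with $H_k+1/k\le qH_N+1$. The set in \eqref{e:H} has bounded size, and $b\sim q/n$. Hence $V\sim q\,e^{(1-q)\gamma_0-2}N^{-q}$, where $\gamma_0$ is Euler's constant.
\item Condition \eqref{e:H} cannot be dropped. With $n$ large holdings and $n^2$ holdings of size $(1-1/N)a$, we have $\nu=N$ and so $V=o(b)$.
\end{enumerate}
\end{remark}

\subsection{\bf Four lemmas}
Fix an equilibrium. For a set $B$ of shareholders put
$$\tau_B=\PP(Z>0\mid R_j,\ j\notin B),$$
and write $\tau_i=\tau_{\{i\}}$. We use the Efron--Stein inequality and the subadditivity of entropy \cite[Chapters 3 and 4]{BLM}. Applied to $\I_{Z>0}$, they state that for every partition of the shareholders into sets $B$,
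\begin{equation}\label{e:tens}
F(1-F)\le\sum_B\E[\tau_B(1-\tau_B)],\qquad h(F)\le\sum_B\E h(\tau_B).
\end{equation}
The first lemma bounds the contribution of a single shareholder to these sums. The other three bound the joint contribution of all the small shareholders, independently of their number.

\begin{lemma}\label{l:one}
For every $i$ we have $g_i(R_i)\ge0$ almost surely, $\PP(\tau_i>0)\le x$, and $\E[(1-\tau_i)\I_{\tau_i>0}]\le\Delta$.
\end{lemma}

\begin{proof}
A best response $r>0$ has $g_i(r)\ge0$, and then $g_i(0)\ge0$ too. This proves the first claim when $\PP(R_i>0)>0$. If such an $i$ exists, then $\Delta=\E g_i(R_i)\ge0$, and otherwise $\Delta=x$. So a shareholder with $R_i=0$ almost surely has $g_i(0)=\Delta\ge0$ as well.

Choose a non-decreasing sequence $r_k\to\operatorname{ess\,sup}R_i$ with $g_i(r_k)\ge0$. The event $\{\tau_i>0\}$ is the increasing union of the events $\{R-R_i+r_k>C\}$, whose probabilities are $x-g_i(r_k)\le x$. The last claim follows because $\E\tau_i=F$.
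\end{proof}

Let $S=\sum_{j>n}(w_j-R_j)$ be the amount tendered by the shareholders who are not large.

\begin{lemma}\label{l:near}
For $0<\delta<a$,
$$\PP(0<Z\le\delta)\le\frac{12\,\delta\Delta}{a-\delta}\qquad\text{and}\qquad
\E[S\,\I_{0<Z\le\delta}]\le\delta(n\Delta+1).$$
\end{lemma}

\begin{proof}
A best response $r>\delta$ is at least as good as $r-\delta$, so
$$(r-\delta)\big(g_i(r-\delta)-g_i(r)\big)\le\delta g_i(r).$$
Integrating, and using $g_i(R_i)\ge0$ where $R_i\le\delta$, we get
\begin{equation}\label{e:shave}
\E[(R_i-\delta)_+\I_{0<Z\le\delta}]\le\delta\Delta .
\end{equation}
Since $\sum_{i\le n}R_i=(n-1)a+Z+S$, summing over $i\le n$ gives
\begin{equation}\label{e:sum}
\E\big[\big((n-1)a+Z+S-n\delta\big)_+\I_{0<Z\le\delta}\big]\le n\delta\Delta .
\end{equation}
When $Z>0$, the expression in parentheses is at least $S-\delta$. This proves the second inequality.

For the first, put $\delta_l=a-(3/2)^l(a-\delta)$ for $l\ge0$, and apply \eqref{e:sum} to each positive $\delta_l$. On the event $\max\{0,\delta_{l+1}\}<Z\le\delta_l$ we have
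$$(n-1)a+Z-n\delta_l>(n-\tfrac32)(a-\delta_l)\ge\tfrac n4(a-\delta_l).$$
This event therefore has probability at most $4(2/3)^l\delta\Delta/(a-\delta)$. Now sum over $l$.
\end{proof}

\begin{lemma}\label{l:anti}
Let $Y$ be a finite sum of independent random variables $Y_j$, each with values in an interval of length $\delta$, and let $\sigma^2$ be the variance of $Y$. For real $y$ put $H=\PP(Y>y)$ and $\lambda=\PP(y<Y\le y+\delta)$. Then
$$H^2(1-H)^2\le16\,\sigma\lambda/\delta+9\sqrt\lambda .$$
\end{lemma}

\begin{proof}
We may assume that $\delta=1$, $\E Y_j=0$ and $\sigma>0$. Let $J=(y,y+1]$ and $\varphi(u)=\min\{1,(u-y)_+\}$. Take independent copies $Y_j'$, and put $Y'=\sum Y_j'$ and $Y^{(j)}=Y-Y_j+Y_j'$. Since $|Y-Y^{(j)}|\le1$, we have $\varphi(Y)=\varphi(Y^{(j)})$ unless $Y$ or $Y^{(j)}$ lies in $J$. As $\varphi$ is $1$-Lipschitz, symmetry gives
$$\Cov(Y_j,\varphi(Y))=\tfrac12\E\big[(Y_j-Y_j')(\varphi(Y)-\varphi(Y^{(j)}))\big]
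\le\E\big[(Y_j-Y_j')^2\I_{Y\in J}\big].$$
The right side equals $\E[(Y_j^2+\E Y_j^2)\I_{Y\in J}]$. The sum $\sum Y_j^2$ has mean $\sigma^2$ and variance at most $\sigma^2$. By the Cauchy--Schwarz inequality,
$$\Cov(Y,\varphi(Y))\le2\sigma^2\lambda+\sigma\sqrt\lambda .$$

Let $v$ be the probability of the event $G=\{Y>y+1,\ Y'\le y\}$. Then
$$\Cov(Y,\varphi(Y))=\E[(Y-Y')_+(\varphi(Y)-\varphi(Y'))]\ge\E[(Y-Y')\I_G].$$
We claim that this is at least $v^2\sigma/8$. If $v\sigma\le8$, it suffices to note that $Y-Y'>1$ on $G$. Suppose that $v\sigma>8$. By the Berry--Esseen theorem (whose constant is below $1$, see \cite{vB}), the distribution function of $Y/\sigma$ differs from the standard normal one by at most $\sigma^{-3}\sum\E|Y_j|^3\le1/\sigma$. Conditioning on $Y'$, we get $\PP(0<Y-Y'\le v\sigma/4)\le v/4+2/\sigma\le v/2$, and the claim follows.

Thus $v^2\le16\sigma\lambda+8\sqrt\lambda$. Finally, $v\le H(1-H)\le\min\{v+\lambda,\frac14\}$, so $H^2(1-H)^2\le v^2+\lambda/2$.
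\end{proof}

\begin{lemma}\label{l:block}
Let $0<\delta<a$ and $\lambda=\PP(0<Z\le\delta)$. If $w_j\le\delta$ for all $j\in B$, then
$$\big(\E[\tau_B(1-\tau_B)]\big)^2\le\big(9+16\sqrt{2n\Delta+3}\big)\sqrt\lambda .$$
\end{lemma}

\begin{proof}
Let $S_B=\sum_{j\in B}(w_j-R_j)\le S$, and let $\sigma^2$ be its variance. Condition on the retentions outside $B$ and apply Lemma~\ref{l:anti} to $\sum_{j\in B}R_j$. By Jensen's inequality, the left side of our claim is at most $16\sigma\lambda/\delta+9\sqrt\lambda$.

Put $u=\lambda\,\E S_B/\delta$. The summands of $S_B$ are independent and lie in $[0,\delta]$, so $\sigma^2\le\delta\,\E S_B$. Hence $\sigma\sqrt\lambda/\delta\le\sqrt u$. By the Cauchy--Schwarz inequality and Lemma~\ref{l:near},
$$u\le\frac{\E[S_B\I_{0<Z\le\delta}]+\sigma\sqrt\lambda}\delta\le n\Delta+1+\sqrt u\le n\Delta+1+\frac{u+1}2 .$$
Thus $u\le2n\Delta+3$, and $\sigma\lambda/\delta\le\sqrt{(2n\Delta+3)\lambda}$.
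\end{proof}

\subsection{\bf Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{t:prob}]
We may assume that $F>0$. Jensen's inequality on the event $\{\tau_i>0\}$ and Lemma~\ref{l:one} give $\E h(\tau_i)\le F\ln(x/F)$. By \eqref{e:tens}, $\ln(1/F)\le N\ln(x/F)$, that is, $F^{N-1}\le x^N$. (This is the Loomis--Whitney inequality \cite{LW} for the failure event, whose coordinate projections have measure at most $x$.) Theorem~\ref{t:upper}(1) gives equality when $n=N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:order}]
Put $z=\nu\Delta$. We may assume that $z\le1$. Let $\delta=\nu a/(\nu+1)$ and $B=\{j:j>\nu\}$. By the definition of $\nu$, all holdings in $B$ are below $\delta$. Lemma~\ref{l:near} gives $\PP(0<Z\le\delta)\le12z$. Since $n\Delta\le1$, Lemma~\ref{l:block} yields
$$\E[\tau_B(1-\tau_B)]\le\big((9+16\sqrt5)\sqrt{12z}\big)^{1/2}\le12.5\,z^{1/4}.$$
Apply \eqref{e:tens} to the partition $\{1\},\dots,\{\nu\},B$. Each singleton contributes at most $\Delta$, by Lemma~\ref{l:one}. Hence
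$$px-\tfrac z2\le px-\Delta\le F(1-F)\le z+12.5\,z^{1/4},$$
and $px\le14z^{1/4}$, as required.

Recall that $\Pi\ge tp+q\Delta$. Letting $p\to1$ gives $V\ge t$. Taking $p=1/2$ gives $V\ge c/\nu$ with $c=56^{-4}/2$. The upper bound follows from Theorem~\ref{t:upper}(2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
The upper bound for $\underline\Pi(p)$ is Theorem~\ref{t:upper}(1). Suppose that the uniform lower bound fails. Then, along a subsequence, there are prices and equilibria with $D\le b(h(x)-\eta)$ for a fixed $\eta>0$. Since $D\ge0$, the numbers $x$ stay away from $0$ and $1$. As $b$ has order $1/n$, formula \eqref{e:D} gives
\begin{equation}\label{e:small}
\Delta=O(1/n),\qquad \E|Z|=O(1/n).
\end{equation}
Put $\Gamma=\Cov(Z,\I_{Z>0})=(1-F)\E Z_++F\,\E Z_-$. Then $\Gamma=O(1/n)$ and
\begin{equation}\label{e:DG}
D=q\Delta+\Gamma-\Delta\,\E Z=q\Delta+\Gamma+o(b).
\end{equation}
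We reach a contradiction by showing that $b\,h(x)\le q\Delta+\Gamma+o(b)$.
\smallskip

1. \emph{The small shareholders are negligible.} By \eqref{e:H} we can let $K\to\infty$ so slowly that $K=o(n)$ and the set $L=\{j:w_j>(1-K/n)a\}$ has $n+o(n)$ elements. Let $B$ be its complement. By Lemma~\ref{l:near},
$$\PP(0<Z\le(1-K/n)a)\le12n\Delta/K\to0 .$$
Lemma~\ref{l:block} gives $\E[\tau_B(1-\tau_B)]\to0$. Since $h$ is continuous and vanishes at $0$ and $1$, also $\E h(\tau_B)\to0$. Now \eqref{e:tens} and $F=x+o(1)$ yield
\begin{equation}\label{e:ent}
h(x)\le\sum_{i\in L}\E h(\tau_i)+o(1).
\end{equation}

2. \emph{Splitting the entropy.} For $0<\tau\le1$ we have $\ln(1/\tau)\le(1/\tau-\tau)/2$. As $a\le b/2$, it follows that
$$b\,h(\tau)\le b(1-\tau)\frac{1+\tau}2\le(b-a)(1-\tau)+a\tau(1-\tau).$$
Use this in \eqref{e:ent} on the events $\{\tau_i>0\}$. Lemma~\ref{l:one} and the relation $(b-a)|L|=q+o(1)$ give
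\begin{equation}\label{e:split}
b\,h(x)\le q\Delta+aI+o(b),\qquad\text{where}\quad I=\sum_{i\in L}\E[\tau_i(1-\tau_i)].
\end{equation}

3. \emph{Comparing $aI$ with $\Gamma$.} Let $\xi_i=R_i-R_i'$, where the $R_i'$ are independent copies of the $R_i$. Replacing $R_i$ by $R_i'$ turns failure into success exactly when $0<Z\le\xi_i$. Hence
$$I=\sum_{i\in L}\PP(0<Z\le\xi_i),\qquad
\Gamma=\sum_{i=1}^N\Cov(R_i,\I_{Z>0})=\sum_{i=1}^N\E[\xi_i\I_{0<Z\le\xi_i}].$$
Fix $\gamma\in(0,\frac12)$ and divide $aI$ into three parts according to the value of $Z$. Implied constants below depend on $\gamma$ only where indicated.

The part with $Z>(1-\gamma)a$ is at most $\Gamma/(1-\gamma)=\Gamma+O(\gamma/n)$. By Lemma~\ref{l:near}, the part with $Z\le\gamma a$ is at most $24a|L|\gamma\Delta=O(\gamma/n)$.

For the remaining part let $M=\#\{i\in L:|\xi_i|>\gamma a\}$ and $\mu=\E M\le|L|$. As a sum of independent indicators, $M$ has variance at most $\mu$. Put $\lambda=\PP(0<Z\le(1-\gamma)a)$. Lemma~\ref{l:near} gives $\lambda=O_\gamma(1/n)$, so $\mu\lambda=O_\gamma(1)$. The remaining part is therefore at most
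$$a\,\E[M\I_{0<Z\le(1-\gamma)a}]\le a\big(\mu\lambda+\sqrt{\mu\lambda}\big)=O_\gamma\big(a\sqrt{\mu/n}\big).$$
The $\xi_i$ are independent and symmetric, so Khintchine's inequality gives
$$2\,\E|Z|\ge\E\Big|\sum_{i=1}^N\xi_i\Big|\ge\frac1{\sqrt3}\,\E\Big(\sum_{i=1}^N\xi_i^2\Big)^{1/2}
\ge\frac{\gamma a}{\sqrt3}\,\E\sqrt M\ge\frac{\gamma a}{\sqrt3}(\sqrt\mu-1).$$
The last step uses $|\sqrt M-\sqrt\mu|\le|M-\mu|/\sqrt\mu$ when $\mu>0$. By \eqref{e:small} and $a=O(1/n)$, we get $a\sqrt\mu=O_\gamma(1/n)$. So the remaining part is $O_\gamma(n^{-3/2})$.

Since $\gamma$ is arbitrary, $aI\le\Gamma+o(b)$. With \eqref{e:DG} and \eqref{e:split}, this gives $D\ge b\,h(x)-o(b)$, the desired contradiction.
\smallskip

4. \emph{The optimal price.} The function $t(1-x)+b\,h(x)$ has its maximum $t+be^{-1-t/b}$ at $x=e^{-1-t/b}$. This gives the formula for $V$. The assertion about prices follows because $h$ is uniformly continuous and $h''\le-1$. Finally, the infimum of $P$ at price $p$ lies between $p$ and $p+6/\nu$.
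\end{proof}

\begin{remark}
Perfect divisibility is not essential. Suppose that $C$, the holdings and the retentions must be multiples of a share size $\kappa$. Lemma~\ref{l:one} is unaffected. Inequality \eqref{e:shave} holds when $\delta$ is a multiple of $\kappa$, and follows for all $\delta$ by rounding down. These are the only uses of equilibrium in the lower bounds, so all the lower bounds hold for every $\kappa$.

If $\kappa=o(a)$, the whole of Theorem~\ref{t:sharp} holds. To see this, take $d=\kappa\lceil a/\kappa\rceil$, $k=1+\lfloor(n-1)a/d\rfloor$ and $A=\{1,\dots,k\}$. Put $r_j=d$ on $A$, and choose admissible $r_j\le\min\{w_j,d\}$ outside $A$ with sum $C-(k-1)d$. The resulting volunteer equilibrium has $D\le\big(d+\frac q{k-1}\big)h(x)=(1+o(1))b\,h(x)$.
\end{remark}

\section{Conclusion}

In the tender game considered here, the profit that does not depend on equilibrium selection has order $t+1/\nu$. The zero-profit outcome of Grossman and Hart is therefore a limit of subgame perfect outcomes exactly when the toehold vanishes and the effective number of shareholders tends to infinity. Neither divisibility of holdings nor one large minority block rules it out.

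For firms covered by Theorem~\ref{t:sharp}, an investor without a toehold should bid about $1-1/e$, and is then guaranteed about $1/e$ times the average large holding. A toehold bought at that price has no first-order effect on the guaranteed profit, which echoes the neutrality found in \cite{BBVT}. A toehold of one average large holding, however, multiplies this profit by $1+1/e$ in the limit, and raises the guaranteed probability of takeover from $1-e^{-1}$ to $1-e^{-2}$.

\begin{thebibliography}{99}

\bibitem{BL} M.~Bagnoli, B.~Lipman, \emph{Successful takeovers without exclusion}, Rev. Financ. Stud. {\bf 1} (1988), 89--110.

\bibitem{BBVT} I.~Banakh, T.~Banakh, M.~Vovk, P.~Trisch, \emph{Toehold Purchase Problem: A comparative analysis of two strategies}, arXiv:1204.2065.

\bibitem{vB} P.~van Beek, \emph{An application of Fourier methods to the problem of sharpening the Berry--Esseen inequality}, Z. Wahrsch. Verw. Gebiete {\bf 23} (1972), 187--196.

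\bibitem{BET} S.~Betton, B.~E.~Eckbo, K.~Thorburn, \emph{Merger negotiations and the toehold puzzle}, J. Financ. Econ. {\bf 91} (2009), 158--178.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, P.~Massart, \emph{Concentration Inequalities}, Oxford Univ. Press, 2013.

\bibitem{CL} F.~Cornelli, D.~Li, \emph{Risk arbitrage in takeovers}, Rev. Financ. Stud. {\bf 15} (2002), 837--868.

\bibitem{D} A.~Diekmann, \emph{Volunteer's dilemma}, J. Conflict Resolution {\bf 29} (1985), 605--610.

\bibitem{EK} M.~Ekmekci, N.~Kos, \emph{Information in tender offers with a large shareholder}, Econometrica {\bf 84} (2016), 87--139.

\bibitem{GH} S.~Grossman, O.~Hart, \emph{Takeover bids, the free-rider problem, and the theory of the corporation}, Bell J. Econ. {\bf 11} (1980), 42--64.

\bibitem{HN} B.~Holmstr\"om, B.~Nalebuff, \emph{To the raider goes the surplus? A reexamination of the free-rider problem}, J. Econ. Manag. Strategy {\bf 1} (1992), 37--62.

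\bibitem{LW} L.~Loomis, H.~Whitney, \emph{An inequality related to the isoperimetric inequality}, Bull. Amer. Math. Soc. {\bf 55} (1949), 961--962.

\bibitem{PR} T.~Palfrey, H.~Rosenthal, \emph{Participation and the provision of discrete public goods: a strategic analysis}, J. Public Econ. {\bf 24} (1984), 171--193.

\bibitem{SV} A.~Shleifer, R.~Vishny, \emph{Large shareholders and corporate control}, J. Polit. Econ. {\bf 94} (1986), 461--488.

\end{thebibliography}

\end{document}
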